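\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}

\begin{document}

\title{The Exact Detection Exponent for Graph Learning From Multi-Attribute
Gaussian Time Series With Short Smoothing Windows}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study recovery of the conditional independence graph of a multi-attribute
Gaussian time series when the frequency-domain smoothing window is too short for
regression. The data consist of $M$ frequency bands with $K$ Fourier coefficients
each, and the power spectral density has condition number at most $\beta$. An edge
must be tested conditionally on $N$ scalar series, where $K/N\to\tau$. We prove
that the weakest detectable edge has strength $(MK^2)^{-\omega/4+o(1)}$, and we
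find $\omega$ exactly. It equals one for $\tau\ge1$. For $\tau<1$ it is a ratio of
two elliptic integrals, lies strictly between zero and one, and decays like
$\beta^{-1/2}$. Thus short windows still permit recovery at a polynomial rate, but
the condition number enters the exponent of that rate, for every estimator. The
same exponent governs exact recovery of graphs with small separators. It holds
both in the Whittle model and for stationary series whose spectral density is
constant on each band.
\end{abstract}

\section{INTRODUCTION}\label{intro}
\IEEEPARstart{T}{he} conditional independence graph (CIG) of a stationary Gaussian
time series records which of its components remain dependent once all the others
are known. Its missing edges are the entries of the inverse power spectral density
(PSD) that vanish at all frequencies \cite{Dahlhaus}. In a multi-attribute model
each of the $p$ nodes carries $m$ scalar series, and a missing edge is a vanishing
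$m\times m$ block.

Tugnait \cite{Tugnait} estimates this graph by dividing the Fourier coefficients
into $M$ bands of $K$ coefficients, treating the PSD as constant on each band, and
minimizing a penalized Whittle likelihood. The estimate is shown to be consistent,
and to yield the true graph after thresholding, when the eigenvalues of the PSD
are bounded above and below. The conditions of these theorems force
$K>Mmp\ln(mp)$. Yet the penalty is introduced there partly to cope with windows
shorter than the dimension, and all the experiments have $K<m(p-2)$.

We ask how far such recovery guarantees can be extended toward short windows, by
any method. Attributes make the question pressing even for sparse graphs.
Conditioning on $d$ nodes means conditioning on $N=md$ series, and if $K<N$, least
squares leaves zero residuals in every band. More bands bring more data, but each
also brings a new unknown PSD matrix.

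\subsection{RELATED WORK}
Multi-attribute graphs for i.i.d.\ data are treated in \cite{Kolar}. For scalar
nodes, \cite{Hannak} gives an information-theoretic lower bound for stationary
series, and \cite{Deb} develops inference for sparse inverse PSD matrices. Models
with several independent blocks and a common graph are analyzed in
\cite{Tran,Ren}, where the block length must exceed the node degree. Support
recovery from blocks shorter than the support size is studied in \cite{Ramesh} for
linear measurements with a known design distribution. For unconditional
independence of two Gaussian vectors, a lower bound is given in \cite{Ramdas}. For
an unrestricted infinite-dimensional conditioning variable, Gaussian conditional
independence is not testable \cite{Lundborg}.

The closest work is that of Kong and Valiant \cite{KV}. They estimate the residual
variance of a regression on $N$ well-conditioned covariates from fewer than $N$
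i.i.d.\ samples. They approximate $1/z$ by a polynomial and estimate the resulting
polynomial in the covariance without bias, and our test uses this idea. They show
that about $N^{1-1/\log(1/\epsilon)}$ samples are necessary and sufficient for a
fixed accuracy $\epsilon$. Their error bound carries a factor $k^{O(k)}$ at degree
$k$, and their lower bound carries an unspecified function of $\epsilon$. With a
sample size proportional to $N$, these statements do not decide whether the best
accuracy is a power of $N$.

Pairing polynomial approximation with dual priors goes back to \cite{LNS}.
Fractional exponents arising from analytic continuation are known in numerical
extrapolation \cite{DT} and in the estimation of functionals of mixtures
\cite{PW}.

\subsection{OUR CONTRIBUTIONS}
Theorem 1 gives the exact minimax exponent for detecting one edge. It covers every
limiting ratio $K/N$, every condition number, any number of attributes, and any
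subexponential number of bands. To our knowledge the exponent is new even for
$m=M=1$. Theorem 2 gives the same exponent for recovery of the whole graph, and
Theorem 3 removes the Whittle approximation.

The lower bound uses a prior on inverse PSD matrices whose marginal likelihood can
be computed exactly. Under this prior a direct edge is cancelled, to high
accuracy, by indirect paths through the conditioning nodes. The upper bound rests
on a variance estimate with the sharp exponential rate in the degree of the
polynomial, obtained by comparison with a non-Hermitian random matrix.

\subsection{OUTLINE AND NOTATION}
Sec.\ \ref{model} states the model and Sec.\ \ref{test} defines the exponent and
the test. The theorems are in Sec.\ \ref{theory}, values of the exponent are in
Sec.\ \ref{num}, and the proofs are in the Appendix.

We write $A^H$, $|A|$, $\|A\|$ and $\|A\|_F$ for the conjugate transpose,
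determinant, operator norm and Frobenius norm of a matrix, and $\iota=\sqrt{-1}$.
The proper complex Gaussian law is $\mathcal N_c(0,\Sigma)$. A \emph{standard}
matrix has i.i.d.\ $\mathcal N_c(0,1)$ entries. The Chebyshev polynomial of degree
$L$ is $T_L$, and $\mathcal D_R$ is the interior of the ellipse with foci $\pm1$
whose semi-axes add up to $R>1$. Positive constants $c,C$ may depend on the fixed
parameters, such as $\tau$ and $\beta$, but not on $m,p,M,K$ or the PSD.

\section{SYSTEM MODEL}\label{model}
We begin with the frequency-domain model on which the likelihood of
\cite{Tugnait} is based.
\begin{itemize}
\item[(B1)] We observe independent matrices $X_1,\dots,X_M\in\C^{mp\times K}$. The
columns of $X_k$ are i.i.d.\ $\mathcal N_c(0,\Sigma_k)$, where
$\Sigma_k=\Phi_k^{-1}$ is the PSD in band $k$.
\item[(B2)] For a known, fixed $\beta>1$, we have $I\preceq\Phi_k\preceq\beta I$
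for all $k$.
\end{itemize}
Condition (B2) is assumption (A4) of \cite{Tugnait} with
$\beta=\beta_{\max}/\beta_{\min}$, after scaling the data so that
$\beta_{\max}=1$. Let $\Phi_k^{(ij)}$ be the $m\times m$ block of nodes $i$ and
$j$. The strength of this pair is
\begin{equation}\label{strength}
 \kappa_{ij}=\Big(\frac1{mM}\sum_{k=1}^M\|\Phi_k^{(ij)}\|_F^2\Big)^{1/2},
\end{equation}
and $\{i,j\}$ is an edge iff $\kappa_{ij}>0$. The quantity $\nu$ in
\cite[Theorem 3]{Tugnait} is $\sqrt{mM}$ times the smallest strength of an edge.

\subsection{PROBLEM FORMULATION}
In \emph{edge detection}, $p\ge3$ and we test $\kappa_{12}=0$ against
$\kappa_{12}\ge\kappa$ under (B1)--(B2). Let $\mathcal R(\kappa)$ be the infimum,
over all tests, of the sum of the two worst-case error probabilities. For this
problem put $N=m(p-2)$.

In \emph{graph recovery}, $d\ge1$ is fixed and $p\ge d+2$. The class
$\mathcal P_d(\kappa)$ consists of the models satisfying (B1)--(B2) in which every
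edge has strength at least $\kappa$, and every two nonadjacent nodes are separated
by some set of at most $d$ nodes. All graphs of maximum degree at most $d$ have
this separation property, and so do all graphs on $d+2$ nodes. Let
$\mathcal R_d(\kappa)$ be the minimax probability of returning a wrong graph. For
this problem put $N=md$.

In both problems $m,p,M,K$ vary along a sequence subject to the following
condition.
\begin{itemize}
\item[(B3)] $N\to\infty$, $\;K/N\to\tau\in(0,\infty)$, and $\ln M=o(N)$.
\end{itemize}
Write $\Lambda=\ln(MK^2)$, so that $\Lambda\to\infty$ and $\Lambda=o(N)$.

\section{THE EXPONENT AND THE TEST}\label{test}
For $\tau<1$ define
\begin{equation}\label{omega}
 \rho=\sqrt\tau\Big(1-\frac1\beta\Big),\qquad
 \cI(u)=\int_\rho^u\frac{dv}{\sqrt{v(v-\rho)(1-\rho v)}},\qquad
 \omega(\tau,\beta)=\frac{\cI(\sqrt\tau)}{\cI(1)} .
\end{equation}
Since $\rho<\sqrt\tau<1$, we have $0<\omega<1$. For $\tau\ge1$ put $\omega=1$. The
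resulting function of $(\tau,\beta)$ is continuous.

Let $\tau<1$ in the rest of this section. We need the classical map of a disk onto
an ellipse. By the Schwarz--Christoffel formula, $\cI$ maps the upper half-plane
conformally onto a rectangle, whose corners are the images of
$\rho,1/\rho,\infty,0$. Here $\cI(\rho)=0$ and $\cI(0)=\iota\cI_0$ with $\cI_0>0$.
Inversion in the unit circle exchanges $\rho$ with $1/\rho$ and $0$ with $\infty$,
so it corresponds to the left-right symmetry of the rectangle. The upper half-disk
is therefore mapped onto $(0,\cI(1))\times(0,\cI_0)$. By reflection in the real
axis,
\[
 J(u)=\cosh\big(\pi\cI(u)/\cI_0\big)
\]
is a conformal map of the unit disk onto $\mathcal D_R$, where
$R=\exp(\pi\cI(1)/\cI_0)$. It is real on $(-1,1)$ and maps $[0,\rho]$ onto
$[-1,1]$. The point $x_*=J(\sqrt\tau)=\cosh(\omega\ln R)$ satisfies
\begin{equation}\label{cheb}
 \tfrac12R^{\omega L}\le T_L(x_*)\le R^{\omega L}\qquad(L\ge0).
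\end{equation}

Take $L=\lceil\Lambda/(4\ln R)\rceil$ and $A=\lceil\ln R/\ln(1/\rho)\rceil$, and
define
\begin{equation}\label{qdef}
 g(u)=\frac{1-T_L(J(u))/T_L(x_*)}{1-u/\sqrt\tau}=\sum_{a\ge0}g_au^a,\qquad
 q(z)=\sum_{a=0}^{AL}g_a\big(\sqrt\tau(1-z)\big)^a .
\end{equation}
The singularity of $g$ at $\sqrt\tau$ is removable. The real polynomial $q$ is our
substitute for $1/z$.

Fix two nodes $i,j$ and a set $\cS$ of other nodes with $N$ coordinates in total.
Keep only the coordinates of $i$, $j$ and $\cS$, and number these three groups
$1,2,3$. For a square matrix $S$ partitioned in this way, let
\[
 C_{12}(S)=S_{12}-S_{13}\,q(S_{33})S_{32},\quad
 C_{21}(S)=S_{21}-S_{23}\,q(S_{33})S_{31},\quad
 F(S)=\tr\big(C_{12}(S)C_{21}(S)\big).
\]
On Hermitian matrices $F=\|C_{12}\|_F^2$ is a real polynomial of degree at most
$D=2AL+4=o(K)$. Let $\tilde F(S_1,\dots,S_D)$ be the unique symmetric function
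that is affine in each argument and satisfies $\tilde F(S,\dots,S)=F(S)$. Let
$\hat F_k$ be the average of $\tilde F(x_1x_1^H,\dots,x_Dx_D^H)$ over all sets of
$D$ distinct columns of $X_k$. Then $\E\hat F_k=F(\Sigma_k)$. Our statistic is
\begin{equation}\label{stat}
 \mathcal T_{ij|\cS}=\frac1{mM}\sum_{k=1}^M\hat F_k ,
\end{equation}
and the \emph{test at scale $t$} rejects iff $\mathcal T_{ij|\cS}>t^2/4$.

\section{THEORETICAL ANALYSIS}\label{theory}
In all three theorems $\gamma>0$ is fixed and
\begin{equation}\label{kap}
 \kappa=(MK^2)^{-\gamma/4}.
\end{equation}

{\it THEOREM 1 (Edge Detection)}. Assume (B1)--(B3) with $N=m(p-2)$.
\begin{itemize}
\item[(i)] If $\gamma<\omega(\tau,\beta)$, then $\mathcal R(\kappa)\to0$.
\item[(ii)] If $\gamma>\omega(\tau,\beta)$, then $\mathcal R(\kappa)\to1$.
$\quad\bullet$
\end{itemize}
The two parts are proved in Appendices \ref{appU} and \ref{appL}.

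{\it THEOREM 2 (Graph Recovery)}. Assume (B1)--(B3) with $N=md$, and let
$\ln p=o(\Lambda)$. If $\gamma<\omega(\tau,\beta)$, then
$\mathcal R_d(\kappa)\to0$. If $\gamma>\omega(\tau,\beta)$, then
$\liminf\mathcal R_d(\kappa)\ge1/2$. $\quad\bullet$

The Fourier coefficients of a finite record satisfy (B1) only approximately. The
next result shows that this does not affect the exponent.

{\it THEOREM 3 (Stationary Series)}. In place of (B1), suppose that we observe $n$
consecutive samples of a real, zero-mean, stationary Gaussian series whose PSD
equals $\Phi_k^{-1}$ on the band $\big(\frac{k-1}{2M},\frac k{2M}\big)$,
$k=1,\dots,M$. Put $K=n/(2M)$ and assume in addition that $\ln M=o(N/\ln N)$. Then
Theorems 1 and 2 remain true. $\quad\bullet$

Theorems 2 and 3 are proved in Appendix \ref{appG}.

{\it REMARK 1}. These results show how far the recovery guarantee of
\cite[Theorem 3]{Tugnait} can be extended in the regime (B3). The requirement
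$K>Mmp\ln(mp)$ is not intrinsic, since any fixed fraction of $md$ suffices. The
price is that edges of strength $\kappa$ need
\[
 MK^2=\kappa^{-4/\omega+o(1)} .
\]
In \cite{Tugnait} the eigenvalue bounds affect only constants. That cannot persist
for $\tau<1$, because $\sqrt\tau-\rho=\sqrt\tau/\beta$ and (\ref{omega}) give
$\omega\asymp\beta^{-1/2}$ as $\beta\to\infty$. In particular, no estimator
succeeds with a number of bands bounded by a fixed polynomial in $m$, $\beta$ and
$1/\kappa$, even on three nodes. To see this, take $\kappa=1/K$ and $M=K^b$ for
any integer $b$, and choose $\beta$ so that $\omega<4/(b+2)$. $\quad\Box$

{\it REMARK 2}. The exponent has a geometric meaning. A partial covariance
involves the inverse of the conditioning covariance, which is its resolvent at
$z=0$. The spectrum lies in $[1/\beta,1]$. The variance of an unbiased polynomial
estimate is controlled by the size of the polynomial on the disk
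$|z-1|<\tau^{-1/2}$, and this disk contains $0$ exactly when $\tau<1$. Then
$\omega$ is the probability that planar Brownian motion started at $0$ leaves the
disk before it hits $[1/\beta,1]$. Indeed, in the coordinate $u=\sqrt\tau(1-z)$,
the harmonic function $\operatorname{Re}\cI(u)/\cI(1)$ equals $0$ on the slit and
$1$ on the circle. $\quad\Box$

{\it REMARK 3}. A PSD with jumps does not have the summable autocovariances
required by assumption (A1) of \cite{Tugnait}, but the lower bounds do not depend
on the jumps. Interpolate the inverse PSD linearly over short intervals around the
band edges. This preserves the graph and (B2). It also makes the PSD Lipschitz, so
that its Fourier coefficients are summable. As the intervals shrink, the law of
the $n$ samples converges in total variation to the law in Theorem 3, uniformly
over the class. $\quad\Box$

\section{NUMERICAL EXAMPLES}\label{num}
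Table \ref{tab} lists values of (\ref{omega}), obtained by quadrature. For
$\tau=0.5$ and $\beta=10$ we have $4/\omega\approx9$. Up to subpolynomial factors,
the number of bands must then grow like $\kappa^{-9}$, compared with $\kappa^{-4}$
for $\tau\ge1$. These are asymptotic exponents, and we make no claim about small
$N$.

\begin{table}[h]
\caption{The exponent $\omega(\tau,\beta)$, to two decimals.}\label{tab}
\centering
\begin{tabular}{ccccc}\hline\hline
 & $\tau=0.25$ & $\tau=0.5$ & $\tau=0.9$ & $\tau\ge1$\\ \hline
$\beta=2$   & 0.66 & 0.78 & 0.95 & 1\\
$\beta=10$  & 0.33 & 0.44 & 0.78 & 1\\
$\beta=100$ & 0.11 & 0.15 & 0.37 & 1\\ \hline\hline
\end{tabular}
\end{table}

\section{CONCLUSIONS}
We found the exact power law for the weakest recoverable edge when the smoothing
window is proportional to the dimension of the conditioning set. Once the window
is the shorter of the two, the power depends on the condition number of the PSD.

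Several questions remain. We have not determined the subpolynomial factors, and
Theorem 2 does not allow $p$ to grow like a power of $MK^2$. The test uses the
eigenvalue bounds, and direct evaluation of (\ref{stat}) takes
$(mK)^{O(\Lambda)}$ operations per band. An adaptive polynomial-time test with the
same exponent would be of interest.

\section*{APPENDIX}
\setcounter{subsection}{0}
\subsection{STANDARD FACTS}
\begin{itemize}
\item[(F1)] A real function of a standard matrix that is $1$-Lipschitz in the
Frobenius norm differs from its mean, or from its median, by more than $t$ with
probability at most $2e^{-t^2}$ \cite{Ledoux}.
\item[(F2)] Let $\Gamma$ be a standard $N\times K$ matrix with $K/N\to\tau<1$, and
let $H=\Gamma^H\Gamma/N$. The extreme eigenvalues of $H$ converge in probability
to the endpoints of $E=[(1-\sqrt\tau)^2,(1+\sqrt\tau)^2]$. For $\theta>0$,
$K^{-1}\tr(I+\theta H)^{-1}$ converges in probability to the positive root $t$ of
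$t[1+\theta(1-\tau+\tau t)]=1$ \cite[Chs.\ 3 and 5]{BS}.
\item[(F3)] If $\Gamma$ is a standard $N\times N$ matrix and $k$ is fixed, then
$\limsup\|(\Gamma/\sqrt N)^k\|\le k+1$ almost surely \cite{BY,HT}.
\item[(F4)] If $f$ is analytic in $\mathcal D_R$ and $|f|\le B$ there, then
$f=\sum_kf_kT_k$ in $\mathcal D_R$, with $|f_k|\le2BR^{-k}$ \cite[Ch.\ 8]{ATAP}.
\end{itemize}
The singular values of $\Gamma/\sqrt N$ and the normalized trace in (F2) are
$O(N^{-1/2})$-Lipschitz in $\Gamma$. By (F1), any fixed deviation from the limits
in (F2) therefore has probability at most $e^{-cN}$ for large $N$.

\subsection{PROOF OF THEOREM 1(i)}\label{appU}
In Lemmas 1--4, $\tau<1$ and the notation is that of Sec.\ \ref{test}.

{\it LEMMA 1}. We have $|g_a|\le CR^{(1-\omega)L}$ for all $a$, and
$|q(z)-1/z|\le CR^{-\omega L}$ for $z\in[1/\beta,1]$. $\quad\bullet$

{\it PROOF}. On $\mathcal D_R$ we have $|T_L|\le R^L$. By (\ref{cheb}), the
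numerator of $g$ is at most $3R^{(1-\omega)L}$ in modulus. The denominator is
bounded away from zero near the unit circle. The maximum principle and Cauchy's
estimate give the first claim. For $z\in[1/\beta,1]$, the point
$u=\sqrt\tau(1-z)$ lies in $[0,\rho]$ and the denominator equals $z$. Hence
$|g(u)-1/z|\le2\beta R^{-\omega L}$. The terms omitted from $q$ add up to at most
$CR^{(1-\omega)L}\rho^{AL}\le CR^{-\omega L}$. $\quad\blacksquare$

Let $\Sigma$ be the covariance of the retained coordinates in one band. Its order
is $N+2m\le3N$, and $\beta^{-1}I\preceq\Sigma\preceq I$. With $K'=K-D$ and a
standard square matrix $\Gamma$, define the non-Hermitian matrices
\[
 S=\Sigma+\Sigma^{1/2}\Gamma\Sigma^{1/2}/\sqrt{K'},\qquad
 P=\sqrt\tau\,(I-S_{33}).
\]
For a random matrix or scalar $Y$, write $[Y]_s=(\E\|Y\|^s)^{1/s}$.

{\it LEMMA 2}. Uniformly in $\Sigma$, $\max_{a\le D}[P^a]_{16}\le e^{o(D)}$.
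$\quad\bullet$

{\it PROOF}. Let $\Gamma_0$ be a standard $N\times N$ matrix and
$Y=\Gamma_0/\sqrt N$. We first show that
\begin{equation}\label{pow}
 \max_{k\le D}\,[Y^k]_{16}\le e^{o(D)} .
\end{equation}
Fix $k_0$. By (F3), the set $\{\|Y\|\le3,\ \|Y^{k_0}\|\le k_0+2\}$ has probability
above $1/2$ for large $N$. Apply (F1) to the distance from this set. It follows
that $\|Y\|\le4$ and $\|Y^{k_0}\|\le k_0+3$ outside an event of probability
$2e^{-cN}$, with $c$ depending on $k_0$. These two bounds imply
$\|Y^k\|\le4^{k_0}(k_0+3)^{k/k_0}$. Also $\E\|Y\|^{32k}\le C^k$ for $32k\le N$, by
(F1). So the exceptional event contributes at most $C^De^{-cN/2}=o(1)$ to
$\E\|Y^k\|^{16}$. Since $k_0$ is arbitrary and $D\to\infty$, (\ref{pow}) follows.

Next, for every normal matrix $B$ with $\|B\|\le1$,
\begin{equation}\label{contr}
 [(YB)^k]_{16}\le[Y^k]_{16}.
\end{equation}
By unitary invariance we may take $B$ diagonal. Then $\E\|(YB)^k\|^{16}$ is
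subharmonic in each diagonal entry, so it is maximized when all these entries have
modulus one. In that case $YB$ has the law of $Y$.

Finally, $S_{33}$ has the law of
$\Sigma_{33}^{1/2}(I+\sqrt{N/K'}\,Y)\Sigma_{33}^{1/2}$. For small $\zeta\in\C$,
\[
 \big(I-\zeta(I-S_{33})\big)^{-1}
 =\sum_{k\ge0}\big(-\zeta\sqrt{N/K'}\big)^k\,
   \Sigma_{33}^{-1/2}B_\zeta(YB_\zeta)^k\Sigma_{33}^{-1/2},\qquad
 B_\zeta=\Sigma_{33}\big(I-\zeta(I-\Sigma_{33})\big)^{-1}.
\]
The matrix $B_\zeta$ is normal, with eigenvalues $t/(1-\zeta(1-t))$ for
$t\in[1/\beta,1]$. It is therefore analytic near the closed unit disk, and
$\|B_\zeta\|\le1$ on that disk. The coefficient of $\zeta^a$ on the left is
$(I-S_{33})^a$, and only the terms $k\le a$ on the right contribute to it. Extract
the coefficient from these terms by integrating over $|\zeta|=1$. With
(\ref{contr}) this gives
\[
 [P^a]_{16}\le\beta\,\tau^{a/2}\sum_{k\le a}(N/K')^{k/2}[Y^k]_{16}.
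\]
Since $N/K'\to1/\tau>1$, the lemma follows from (\ref{pow}). $\quad\blacksquare$

{\it LEMMA 3}. There is $Q=R^{(1-\omega)L+o(L)}$, independent of $\Sigma$, such
that
\[
 \operatorname{Var}\hat F\le C\Big(\frac{m^2Q^4}{K^2}+\frac{Q^2F(\Sigma)}K\Big).
 \quad\bullet
\]

{\it PROOF}. The first step combines the Hoeffding decomposition \cite{Hoeffding}
with the orthogonality of complex Gaussian monomials \cite{Bargmann}. Let $(E_b)$
be an orthonormal basis of the Hermitian matrices, and write
\[
 F\Big(\Sigma+\Sigma^{1/2}\Big(\sum_bw_bE_b\Big)\Sigma^{1/2}\Big)
 =\sum_{j=0}^D\langle F_j,w^{\otimes j}\rangle
\]
with real symmetric tensors $F_j$. For the $l$th column $x_l$, let $w^{(l)}$ be
the coordinate vector of $\Sigma^{-1/2}x_lx_l^H\Sigma^{-1/2}-I$. These vectors are
independent and centered. They have identity covariance, because $x_l$ is proper
complex Gaussian. By uniqueness of $\tilde F$,
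\[
 \hat F=\sum_{j=0}^D\binom Kj^{-1}\sum_{l_1<\dots<l_j}
 \langle F_j,w^{(l_1)}\otimes\dots\otimes w^{(l_j)}\rangle ,
\]
and the summands are orthogonal. Now $\Gamma=\sum_b\zeta_bE_b$ for a standard
vector $\zeta$. The variables $\langle F_j,\zeta^{\otimes j}\rangle$ are
orthogonal, with second absolute moments $j!\|F_j\|_F^2$. Therefore
\begin{equation}\label{barg}
 \operatorname{Var}\hat F=\sum_{j=1}^D\binom Kj^{-1}\|F_j\|_F^2
 \le\sum_{j=1}^D\frac{j!\,\|F_j\|_F^2}{K'^{\,j}}=\E|F(S)-F(\Sigma)|^2 .
\end{equation}

As maps between Frobenius norms, the derivatives of $C_{12}$ and $C_{21}$ at $S$
have norm at most
\[
 W=1+2\|S\|\sum_{a\le AL}|g_a|\,\|P^a\|
   +\|S\|^2\sum_{a\le AL}|g_a|\sum_{b<a}\|P^b\|\,\|P^{a-1-b}\| .
\]
We have $[S]_{16}\le C$. H\"older's inequality and Lemmas 1 and 2 give
$[W]_4\le Q$ for some $Q$ of the stated form.

For a holomorphic polynomial $f$ of $\Gamma$ with $f(0)=0$, expansion in monomials
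gives $\E|f|^2\le\E\|\nabla f\|^2$. Applying this to $f^2$ and using the
Cauchy--Schwarz inequality gives $\E|f|^4\le16\,\E\|\nabla f\|^4$. Put
$\Delta=C_{12}(S)-C_{12}(\Sigma)$ and $\Delta'=C_{21}(S)-C_{21}(\Sigma)$. Then
\[
 F(S)-F(\Sigma)=\tr\big(\Delta\,C_{21}(\Sigma)\big)
 +\tr\big(C_{12}(\Sigma)\Delta'\big)+\tr(\Delta\Delta').
\]
Each of the first two terms has gradient of norm at most $W\sqrt{F(\Sigma)/K'}$,
and hence second moment at most $Q^2F(\Sigma)/K'$. Each entry of $\Delta$ or
$\Delta'$ has gradient of norm at most $W/\sqrt{K'}$. So $\E\|\Delta\|_F^4$ and
$\E\|\Delta'\|_F^4$ are at most $16m^4Q^4/K'^2$. The gradient of the third term
has norm at most $W(\|\Delta\|_F+\|\Delta'\|_F)/\sqrt{K'}$, so its second moment
is at most $16m^2Q^4/K'^2$. Insert these bounds in (\ref{barg}).
$\quad\blacksquare$

Define the strength of the partial covariance by
\[
 \sigma_{ij|\cS}^2=\frac1{mM}\sum_{k=1}^M
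 \big\|\Sigma_{k,12}-\Sigma_{k,13}\Sigma_{k,33}^{-1}\Sigma_{k,32}\big\|_F^2 .
\]

{\it LEMMA 4}. There is $v=(MK^2)^{-\omega/4+o(1)}$ with the following property.
For $t\ge v$, the test at scale $t$ has error probability at most $C(v/t)^2$, both
when $\sigma_{ij|\cS}=0$ and when $\sigma_{ij|\cS}\ge t$. $\quad\bullet$

{\it PROOF}. Let $\mu=(\E\mathcal T_{ij|\cS})^{1/2}$. By Lemma 1,
$C_{12}(\Sigma_k)$ is within $CR^{-\omega L}$ of the partial covariance in
operator norm. Hence $|\mu-\sigma_{ij|\cS}|\le CR^{-\omega L}$. Let $v$ be the
larger of four times this bound and $Q(MK^2)^{-1/4}$. It has the stated order
because $R^L\asymp(MK^2)^{1/4}$. Lemma 3 and independence of the bands give
\[
 \operatorname{Var}\mathcal T_{ij|\cS}
 \le C\Big(\frac{Q^4}{MK^2}+\frac{Q^2\mu^2}{mMK}\Big)\le C(v^4+v^2\mu^2).
\]
In the first case $\mu\le t/4$, and in the second $\mu\ge3t/4$. Chebyshev's
inequality finishes the proof. $\quad\blacksquare$

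{\it PROOF OF THEOREM 1(i)}. Partition all the nodes into
$\mathcal B_1,\mathcal B_2,\cS$. Let $\Psi$ be the principal submatrix of $\Phi_k$
on $\mathcal B_1\cup\mathcal B_2$. Then $\Psi^{-1}$ is the conditional covariance
given $\cS$, and $\Psi_{12}=-\Psi_{11}(\Psi^{-1})_{12}[(\Psi^{-1})_{22}]^{-1}$.
The two outer factors are invertible and have norm at most $\beta$. Thus
\begin{equation}\label{cut}
 \sum_{i\in\mathcal B_1,\,j\in\mathcal B_2}\kappa_{ij}^2
 \le\beta^4\sum_{i\in\mathcal B_1,\,j\in\mathcal B_2}\sigma_{ij|\cS}^2 ,
\end{equation}
and one side vanishes iff the other does. For $\tau<1$, apply Lemma 4 to nodes
$1,2$ with $\cS=\{3,\dots,p\}$ and $t=\kappa/\beta^2$. For $\tau\ge1$, choose
$\tau_1<1$ with $\omega(\tau_1,\beta)>\gamma$ and use only
$\lfloor\tau_1N\rfloor$ columns of each band. $\quad\blacksquare$

\subsection{PROOF OF THEOREM 1(ii)}\label{appL}
Let $\tau<1$ and $\gamma>\omega(\tau,\beta)$. Choose $\beta_1\in(1,\beta)$ with
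$\omega(\tau,\beta_1)<\gamma$. In this subsection $\rho,J,R,x_*,\omega$ refer to
$(\tau,\beta_1)$. Choose $R_1\in(R^\omega,R)$ with $\omega\ln R/\ln R_1<\gamma$,
and now put
\[
 L=\Big\lceil\frac{\Lambda}{4\ln R_1}\Big\rceil,\qquad
 \theta_*=\frac{\beta_1-1}{1-\tau+\tau/\beta_1}.
\]
Let $E_\delta$ be the real $\delta$-neighborhood of the interval $E$ in (F2).

{\it LEMMA 5}. There is a fixed $\delta>0$, and there are
$\theta_0,\dots,\theta_L\in[0,\theta_*]$ and real $c_0,\dots,c_L$ with
$\sum_i|c_i|=1/L$, such that $\phi(h)=\sum_ic_i/(1+\theta_ih)$ satisfies
\[
 \phi(0)\ge R^{-\omega L}/L,\qquad
 \eta:=\sup_{h\in E_\delta}|\phi(h)|\le CR_1^{-L}/L .\quad\bullet
\]

{\it PROOF}. The function $\xi(u)=1+\tau-\sqrt\tau(u+1/u)$ maps the unit disk onto
the complement of $E$ in the Riemann sphere. It vanishes at $\sqrt\tau$, and on
$[0,\rho]$ it increases from $-\infty$ to $-1/\theta_*$. Let $x_i=\cos(i\pi/L)$
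for $0\le i\le L$, and let $\ell_i$ be the Lagrange basis polynomials for these
points. Set
\[
 \theta_i=-\frac1{\xi(J^{-1}(x_i))},\qquad c_i=\frac{\ell_i(x_*)}{L\,T_L(x_*)} .
\]
Since $x_*>1$, the sign of $\ell_i(x_*)$ is $(-1)^i=T_L(x_i)$. Therefore
$\sum_i|\ell_i(x_*)|=T_L(x_*)$, while $\sum_i\ell_i(x_*)=1$. With (\ref{cheb}),
this proves the claims about $\sum_i|c_i|$ and $\phi(0)$.

The image of the closure of $\mathcal D_{R_1}$ under $\xi\circ J^{-1}$ is at a
positive distance $2\delta$ from $E$. For $h\in E_\delta$, the function
\[
 f_h(x)=1+\frac{h}{\xi(J^{-1}(x))-h}
\]
is thus analytic in $\mathcal D_{R_1}$ and bounded there uniformly in $h$. It
satisfies $f_h(x_i)=1/(1+\theta_ih)$ and $f_h(x_*)=0$. Consequently
$L\phi(h)=\mathcal F(f_h)$, where
\[
 \mathcal F(f)=\frac1{T_L(x_*)}\Big(\sum_i\ell_i(x_*)f(x_i)-f(x_*)\Big).
\]
We have $\mathcal F(T_k)=0$ for $k\le L$. For $k>L$, (\ref{cheb}) gives
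$|\mathcal F(T_k)|\le1+2R^{\omega(k-L)}$. Since $R^\omega<R_1$, (F4) yields
$|\mathcal F(f_h)|\le CR_1^{-L}$. $\quad\blacksquare$

{\it The prior.} Put $r=\lceil m/\Lambda^2\rceil$. Since $m\le N$ and
$L=O(\Lambda)$, we have $rL=o(N)$. Let $N'$ be any integer sequence with
$N'/N\to1$. Consider vectors $x=(y_1,y_2,y_3,y_4,z)$ with $y_a\in\C^r$ and
$z\in\C^{N'}$. Under a base measure $\Pi_0$, take independent Haar unitary
$r\times r$ matrices $U,U'$ and independent $N'\times r$ matrices $G_i,G_i'$ with
i.i.d.\ $\mathcal N_c(0,\theta_i/N')$ entries, for $0\le i\le L$. With
$\alpha_i=|c_i|^{1/2}$ and $s_i=\operatorname{sgn}c_i$, define $\Phi$ by
\begin{equation}\label{prior}
 x^H\Phi x=\|x\|^2+\sum_{i=0}^L\big\|G_i^Hz+\alpha_i(y_1+s_iUy_2)\big\|^2
 +\sum_{i=0}^L\big\|G_i'^Hz+\alpha_i(y_3+s_iU'y_4)\big\|^2 .
\end{equation}
Then $\Phi\succeq I$, and $\Phi-I$ has rank at most $r_0=2r(L+1)=o(N)$. The
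$(y_1,y_2)$ block of $\Phi$ is $\phi(0)U$, and the $(y_1,y_3)$ block is zero.

Our prior $\Pi$ has density proportional to $|\Phi|^{-K}$ with respect to $\Pi_0$.
Given $\Phi$, let $X=(Y_1,\dots,Y_4,Z)$ have $K$ i.i.d.\
$\mathcal N_c(0,\Phi^{-1})$ columns, and put $H=Z^HZ/N'$. The weight in the prior
cancels the determinant in the likelihood. The joint density of the parameters and
$X$, with respect to $\Pi_0$ times Lebesgue measure, is therefore proportional to
\begin{equation}\label{joint}
 \exp\big(-\tr(X^H\Phi X)\big).
\end{equation}

{\it LEMMA 6}. Under this joint law, for large $N$ and with probability at least
$1-e^{-cN}$, the spectrum of $H$ lies in $E_\delta$ and $\Phi\preceq\beta I$.
$\quad\bullet$

{\it PROOF}. First condition on $\Phi$. The covariance of $z$ lies between an
orthogonal projector of rank $N'-r_0$ and the identity. Hence
$\Gamma_1^H\Gamma_1/N'\preceq H\preceq\Gamma_2^H\Gamma_2/N'$ for standard matrices
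$\Gamma_1,\Gamma_2$ with $N'-r_0$ and $N'$ rows. Likewise, $\|X\|$ is at most the
norm of a standard matrix of the same size. For $\theta=\theta_*$, the root in
(F2) is $t=1/\beta_1$. Fix a small $\delta'>0$. With probability $1-e^{-cN}$,
uniformly in $\Phi$, the spectrum of $H$ lies in $E_\delta$,
$\|X\|\le3\sqrt{N'}$, and
\begin{equation}\label{trace}
 \frac{\theta_*}{N'}\big(N'-K+\tr(I+\theta_*H)^{-1}\big)
 \le\theta_*(1-\tau+\tau/\beta_1)+\delta'=\beta_1-1+\delta' .
\end{equation}

Now condition instead on $U,U'$ and on an $X$ with these properties. Let $G$ be
the $N'\times r_0$ matrix formed by all the $G_i$ and $G_i'$. By (\ref{joint}) its
columns are independent Gaussian vectors. The columns of $G_i$ have covariance
\[
 \Theta_i=\frac{\theta_i}{N'}\Big(I+\frac{\theta_i}{N'}ZZ^H\Big)^{-1},
\]
and $G_i$ has mean $-\alpha_i\Theta_iZ(Y_1+s_iUY_2)^H$. The same holds for $G_i'$
with $Y_3,Y_4,U'$. Since $\sum_i\alpha_i^2=1/L$, the mean of $G$ has norm
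$O(L^{-1/2})$.

Let $\Theta_*$ be the matrix above with $\theta_*$ in place of $\theta_i$. Then
$\Theta_i\preceq\Theta_*\preceq(\theta_*/N')I$, and $\tr\Theta_*$ is the left side
of (\ref{trace}). For a unit vector $w$, the centered vector $(G-\E G)w$ has
covariance at most $\Theta_*$. By (F1), its norm exceeds
$(\tr\Theta_*)^{1/2}+\delta'$ with probability at most
$2\exp(-\delta'^2N'/\theta_*)$. Take a union bound over a $\delta'$-net of the
unit sphere of $\C^{r_0}$, of size at most $(3/\delta')^{2r_0}=e^{o(N)}$. With
probability $1-e^{-cN}$,
\[
 \|G\|\le\frac{(\beta_1-1+\delta')^{1/2}+\delta'}{1-\delta'}+O(L^{-1/2}).
\]
Finally, (\ref{prior}) gives $\|\Phi\|\le1+\|G\|^2+2/L$. This is below $\beta$
when $\delta'$ is small and $N$ is large. $\quad\blacksquare$

{\it LEMMA 7}. Draw $M$ independent copies of $(\Phi,X)$. Exchanging $Y_2$ and
$Y_3$ in every copy changes the joint law of the $M$ data matrices by $o(1)$ in
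total variation. $\quad\bullet$

{\it PROOF}. For $w\sim\mathcal N_c(0,\Theta)$ and a fixed vector $b$,
\[
 \E e^{-\|w+b\|^2}=|I+\Theta|^{-1}\exp\big(-b^H(I+\Theta)^{-1}b\big).
\]
Under $\Pi_0$ and for fixed $Z$, the columns of $Z^HG_i$ are i.i.d.\
$\mathcal N_c(0,\theta_iH)$. Integrate all $G_i,G_i'$ out of (\ref{joint}), and
put $\psi(h)=1+\sum_i|c_i|/(1+\theta_ih)$. The result is a function of $Z$ times
\[
 \exp\Big(-\sum_{a=1}^4\tr\big(Y_a\psi(H)Y_a^H\big)
 -2\operatorname{Re}\tr\big(UY_2\phi(H)Y_1^H\big)
 -2\operatorname{Re}\tr\big(U'Y_4\phi(H)Y_3^H\big)\Big).
\]
Its integral over the $Y_a$ does not depend on $U,U'$. So, given $Z$, these two
matrices are still independent and Haar distributed.

Condition on $Z$, and suppose that the eigenvalues $h_1,\dots,h_K$ of $H$ lie in
$E_\delta$. Multiply each $Y_a$ on the right by a unitary matrix of eigenvectors
of $H$, and scale each column to unit variance. This invertible transformation is
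the same for all four blocks. Given $U,U'$, the pairs $(Y_1,Y_2)$ and $(Y_3,Y_4)$
are independent. The columns of $(Y_1,Y_2)$ are now independent, and column $j$
has covariance
\[
 I+\varrho_j\begin{bmatrix}0&U\\U^H&0\end{bmatrix},\qquad
 \varrho_j=-\frac{\phi(h_j)}{\psi(h_j)},\qquad|\varrho_j|\le\eta .
\]
Let $\mathcal L_U$ be the likelihood ratio of this law against a standard matrix.
A Gaussian integral, taken under the standard law, gives
\[
 \E\,\mathcal L_U\mathcal L_V
 =\prod_{j=1}^K\big|\det(I-\varrho_j^2UV^H)\big|^{-2}.
\]
Put $t_j=\varrho_j^2$. We use the Cauchy identity
$\prod_{j,l}(1-t_ju_l)^{-1}=\sum_\lambda\mathsf s_\lambda(t)\mathsf s_\lambda(u)$
for Schur polynomials. Evaluated at the eigenvalues of a Haar unitary matrix of
order $r$, the $\mathsf s_\lambda$ with at most $r$ parts are orthonormal and the
others vanish \cite{Bump}. Averaging over independent Haar $U,V$ therefore yields
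\[
 \E\big(\E_U\mathcal L_U\big)^2\le\sum_\lambda\mathsf s_\lambda(t)^2
 =\prod_{j,l}(1-t_jt_l)^{-1}\le(1-\eta^4)^{-K^2}.
\]
The same bound holds for $(Y_3,Y_4)$.

By Lemma 6, the spectral condition holds in all $M$ copies with probability at
least $1-Me^{-cN}\to1$. Given such $Z$'s, the chi-square divergence of all the
transformed blocks from independent standard matrices is at most
$(1-\eta^4)^{-2MK^2}-1$. This tends to zero, since $MK^2\eta^4\le C/L^4$ by Lemma
5. The standard law is invariant under the exchange, and the exchange does not
alter the $Z$'s. The triangle inequality completes the proof. $\quad\blacksquare$

{\it PROOF OF THEOREM 1(ii)}. Take $N'=N-2r$ and draw the $M$ bands independently
from $\Pi$. Put $y_1$ in node 1, $y_2$ in node 2, and $(y_3,y_4,z)$ in the other
nodes. Fill the unused coordinates with independent $\mathcal N_c(0,1)$ variables.
By Lemma 5 and the choice of $R_1$,
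\[
 \kappa_{12}=\phi(0)\sqrt{r/m}\ge\frac{R^{-\omega L}}{L\Lambda}\ge\kappa
\]
for large $N$. Exchanging the positions of $y_2$ and $y_3$ gives a second prior,
under which $\kappa_{12}=0$. By Lemma 6, each prior satisfies (B2) with
probability at least $1-Me^{-cN}\to1$. By Lemma 7, the two laws of the data are
$o(1)$ apart in total variation. Hence $\mathcal R(\kappa)\to1$.

For $\tau\ge1$ and $\gamma>1$, keep only the term $i=0$ in (\ref{prior}), with
$\theta_0=0$ and $c_0=(MK^2)^{-1/4}/\Lambda$. Then $\phi\equiv c_0$ and
$I\preceq\Phi\preceq(1+2c_0)I$. The proof of Lemma 7 applies with $\eta=c_0$ and
no condition on $H$, and $\kappa_{12}\ge c_0/\Lambda\ge\kappa$ for large $N$.
$\quad\blacksquare$

\subsection{PROOFS OF THEOREMS 2 AND 3}\label{appG}

{\it PROOF OF THEOREM 2}. Let $\gamma<\omega$. By discarding columns as before, we
may assume $\tau<1$. We certify separation through connected components, an idea
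used in \cite{Soh}. For each set $\cS$ of $d$ nodes, form a graph
$\mathcal H_\cS$ on the other nodes by joining the pairs whose test at scale
$t=\kappa/(\beta^2p)$ rejects. Declare $\{i,j\}$ an edge iff $i$ and $j$ lie in
the same component of $\mathcal H_\cS$ for every $\cS$ that contains neither. By
Lemma 4, with probability at least $1-Cp^{d+2}(v/t)^2\to1$, all tests with
$\sigma=0$ accept and all tests with $\sigma\ge t$ reject. We work on this event.

If $i,j$ are nonadjacent, some set $\cS$ separates them, and we may enlarge it to
exactly $d$ nodes. Let $\mathcal B_1$ be the component of $i$ in the true graph
with $\cS$ removed, and let $\mathcal B_2$ be the remaining nodes outside $\cS$.
Both sides of (\ref{cut}) vanish, so $\mathcal H_\cS$ does not connect $i$ to $j$.
If $i,j$ are adjacent, (\ref{cut}) shows that every partition of the nodes outside
$\cS$ that splits $i$ from $j$ has a crossing pair with $\sigma\ge t$. Thus $i$
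and $j$ are connected in every $\mathcal H_\cS$, and the output is correct.

Let $\gamma>\omega$. Here $m\to\infty$ and $r=o(m)$. Make the nodes beyond $d+2$
independent, with identity PSD. In each of the first $d+2$ nodes reserve $r$
coordinates. Make these independent of all other coordinates, with inverse PSD
$\big(I+\frac{\beta-1}{d+2}\mathsf L\big)\otimes I_r$ in every band. Here
$\mathsf L$ is the Laplacian of the complete graph on $d+2$ nodes with the edge
$\{1,2\}$ deleted. This respects (B2). It gives every pair of these nodes other
than $\{1,2\}$ a strength of at least $c/\Lambda\ge\kappa$.

On the unreserved coordinates use the two priors of Appendix \ref{appL}, with
$N'=N-(d+2)r$. With probability tending to one, both produce models in
$\mathcal P_d(\kappa)$. Their graphs differ in the edge $\{1,2\}$, and the two
laws of the data are $o(1)$ apart. So every estimator has worst-case error
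probability at least $1/2-o(1)$. $\quad\blacksquare$

{\it PROOF OF THEOREM 3}. We compare the record with model (B1) at two window
lengths $K_-\le K_+$, both asymptotic to $K$. Write
$x(t)=\int_{-1/2}^{1/2}e^{\iota2\pi ft}\,d\mathsf Z(f)$ for the spectral
representation, and let $B_k$ be the $k$th band. For $w\in\C^n$ put
$\hat w(f)=\sum_{t=0}^{n-1}w(t)e^{\iota2\pi ft}$. Let $w_{k1},\dots,w_{kn}$ be
orthonormal eigenvectors of the form $\int_{B_k}|\hat w|^2df$. Its eigenvalues
$\lambda_1\ge\dots\ge\lambda_n$ are the discrete prolate eigenvalues for
half-bandwidth $1/(4M)$. They lie in $(0,1)$ and add up to $K$. For
$0<\varepsilon<1/2$, at most $C\ln(2+K)\ln(1/\varepsilon)$ of them lie in
$(\varepsilon,1-\varepsilon)$, with $C$ an absolute constant \cite{KRD}.

Take $\varepsilon=(nmp)^{-3}$, $K_-=\#\{j:\lambda_j\ge1-\varepsilon\}$ and
$K_+=\#\{j:\lambda_j>\varepsilon\}$. Since
$\ln(1/\varepsilon)=O(\Lambda)=o(N/\ln N)$, we have $K_\pm/K\to1$. The vectors
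\[
 \chi_{kj}=\lambda_j^{-1/2}\int_{B_k}\hat w_{kj}\,d\mathsf Z
\]
are independent, with laws $\mathcal N_c(0,\Sigma_k)$, and
\[
 x(t)=2\operatorname{Re}\sum_{k,j}\lambda_j^{1/2}\,\overline{w_{kj}(t)}\,\chi_{kj},
 \qquad0\le t<n .
\]
Omitting the terms $j>K_+$ changes the whole record by a mean-square error of at
most $4Mnmp\,\varepsilon=o(1)$. Conversely, for $j\le K_-$, the observable vector
$\sum_tw_{kj}(t)x(t)$ differs from $\chi_{kj}$ by a mean-square error of at most
$2mp\,\varepsilon$. The sum of these errors over $k$ and $j$ is also $o(1)$.

In each comparison we have centered, jointly Gaussian real vectors $a$ and $a+e$.
The eigenvalues of $\operatorname{Cov}a$ lie in $[1/(2\beta),1]$, and
$\E\|e\|^2=o(1)$. Since $\|\E ae^\top\|_F^2\le\E\|e\|^2$, the two covariance
matrices differ by $o(1)$ in Frobenius norm. The Kullback--Leibler divergence, and
hence the total variation distance, is $o(1)$ uniformly under (B2).

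Neither linear map depends on the unknown PSD. So, up to $o(1)$ in total
variation, the record can be generated from model (B1) with $K_+$ columns, and
model (B1) with $K_-$ columns can be generated from the record. The first
reduction transfers the lower bounds and the second transfers the upper bounds.
Replacing $K$ by $K_\pm$ in (\ref{kap}) is absorbed by an arbitrarily small change
of $\gamma$. $\quad\blacksquare$

\end{document}
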